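# The Ad Types Problem with Many Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Ad Types Problem, ads of $k$ types are assigned to $n$ ordered slots. Each type has its own non-increasing discount curve, and a matrix $G$ of gap rules says how far apart ads of any two types must be. The known exact algorithm takes time exponential in $k$, and the general problem is hard to approximate within $k^{1-\epsilon}$. We determine the best polynomial-time approximation ratio for two families of gap rules, with no restriction on $k$. In both cases a mechanism that is truthful in expectation comes arbitrarily close to this ratio.

1. Suppose that each type belongs to one of arbitrarily many categories, and that ads of one category must be separated by a category-specific distance of arbitrary length. We give a polynomial-time approximation scheme. It also allows arbitrary gap rules of constant length among a constant number of ad formats. In particular it covers every diagonal $G$, a case that is already strongly NP-hard.
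2. Suppose that $G$ is arbitrary but its entries are at most a constant $g$. We achieve the ratio $1-1/e-\epsilon$ for every $g$. For every $\epsilon>0$ there is a constant $g$ for which the ratio $1-1/e+\epsilon$ is NP-hard to achieve.

## 1 Introduction

A content feed must decide which ads to show and how to space them. Two car manufacturers do not want to appear close together, one campaign should not come back too soon, and a video should not directly follow another video. Colini-Baldeschi, Mestre, Schrijvers and Wilkens [5] modeled such requirements in the *Ad Types Problem*, which extends the position auction [6, 21] with type-specific discount curves and gap rules.

Without gap rules the problem is an assignment problem, and they solve it in $O(n^2(k+\log n))$ time. With gap rules they give an $O(kn^{2k+1})$ dynamic program and prove $k^{1-\epsilon}$ hardness of approximation. Neither result provides an auction for the rules just mentioned. Keeping competitors apart takes a separate type for every industry or campaign, so $k$ grows with the market. On the other hand, the hard instances combine an arbitrary conflict graph with gaps as long as the whole feed.

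We show that the problem becomes tractable when either of these two features is absent. Our main result concerns long gaps that act within *categories* of ads. Two difficulties arise even in this case.

**Example 1.1.** Suppose that car ads must be at least 2 slots apart and travel ads at least 3 slots apart. Fractionally, the two categories fill $\frac12+\frac13=\frac56$ of a long feed. But no four consecutive slots can all be filled, so the true density is at most $\frac34$. Short gaps therefore require reasoning about local patterns.

Now suppose that two insurance ads must be at least $1000$ slots apart, and that they become worthless after slots $1$ and $1001$, respectively. There is exactly one way to collect both values. Long gaps therefore prevent us from rounding slot numbers, even far down the feed.

We combine a linear program over local patterns with a separate program for each category that has a long gap. After a small loss of value, only a constant number of ads are as inflexible as the insurance ads, and we can enumerate them. All other ads can be moved up the feed. This never hurts them, because all types agree on the order of the slots.

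### 1.1 Related Work

**Ad Auctions.** Elzayn et al. [7] study equilibria in the Ad Types model without gap rules. Zhang, Sarpe and Gionis [23] approximate ad placement in feeds with decaying attention, and Aggarwal, Wang and Zhao [1] give truthful approximations when nearby ads reduce each other's value. We know of no earlier approximation scheme for category rules with an unbounded number of types.

**Scheduling with Waiting Times.** The closest algorithms are the approximation schemes of Kenyon, Schabanel and Young [14] for data broadcast and of Kleinberg and Immorlica [15] for recharging bandits; see also blocking bandits [3]. We borrow their idea of treating frequent and rare items differently. In those models an item can be reused and its payoff function does not change over time. Here each ad is shown once, and its value may drop arbitrarily at any slot.

When the gaps form a metric, the problem is a version of deadline TSP [12]. Category rules need not be metric, since an intervening ad does not shorten the wait.

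**Rounding.** We use the shifting technique [13], systematic sampling [19], the unit buckets of Shmoys and Tardos [20], and small sample spaces [16]. Truthfulness follows the approach of Lavi and Swamy [17]. The algorithm in Section 4.2 is a direct application of configuration programs [4, 11] and fair contention resolution [10].

### 1.2 Contributions

- **Categories.** For every fixed $\epsilon>0$ we give a deterministic $(1-\epsilon)$-approximation, and a truthful-in-expectation mechanism with the same guarantee (Theorem 3.1). The categories, their gaps and the non-increasing discount curves are arbitrary. A constant number of formats with constant gaps is also allowed.
- **Limits.** Diagonal gap rules admit no fully polynomial scheme unless P = NP. The problem becomes APX-hard if curves need not be monotone, or if a type may have two categories (Theorem 3.5).
- **Bounded Gaps.** For arbitrary gap matrices with entries at most a constant $g$, the approximation threshold tends to exactly $1-1/e$ as $g$ grows, unless P = NP (Theorems 4.1 and 4.2). So the bound on the number of formats is needed as well.

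These results classify approximability and are not meant as practical algorithms: the exponent in Theorem 3.1 is doubly exponential in $1/\epsilon$. We do not know whether that theorem extends to unbounded gaps between formats.

## 2 Preliminaries

### 2.1 The Ad Types Problem

There are $N$ ads and $n$ slots. Ad $i$ has a public type $\theta(i)$ and a private value $v_i\ge0$. Its type determines a public discount curve $\alpha_{i1}\ge\dots\ge\alpha_{in}\ge0$, and its value in slot $t$ is $v_i\alpha_{it}$. Since $k$ is unrestricted, every ad may have its own curve. Curves are listed explicitly, so the input size is at least $n$.

An allocation places some of the ads in distinct slots. It is *feasible* if $t'-t>G_{\theta(i)\theta(i')}$ whenever ads $i,i'$ occupy slots $t<t'$. Removing ads preserves feasibility. We write $\mathrm{OPT}$ for the largest total value, or welfare, of a feasible allocation.

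**Definition 2.1.** Gap rules are *$(c,g)$-categorical* if they are given as follows. Each type $\theta$ has a *format* $\phi(\theta)\in\{1,\dots,c\}$ and a *category* $\gamma(\theta)$. There is a matrix $F\in\{0,\dots,g\}^{c\times c}$, and each category $\gamma$ has an integer *period* $p_\gamma\ge1$. Then
$$
G_{\theta\theta'}=\begin{cases}\max\{F_{\phi(\theta)\phi(\theta')},\ p_\gamma-1\}&\text{if }\gamma(\theta)=\gamma(\theta')=\gamma,\\ F_{\phi(\theta)\phi(\theta')}&\text{otherwise.}\end{cases}
$$

Thus ads of category $\gamma$ must be at least $p_\gamma$ slots apart. Every diagonal matrix is $(1,0)$-categorical.

### 2.2 Auction Theory

A randomized mechanism is *truthful in expectation* if bidding one's true value maximizes one's expected utility, whatever the others bid. We describe the outcome for ad $i$ by its expected discount $\rho_i$. The following form of the VCG argument is standard [17].

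**Lemma 2.2.** Let $\mathcal R$ be a compact set of nonnegative vectors and let $\beta>0$, both independent of the bids $b$. Consider a mechanism that finds $\rho\in\mathcal R$ maximizing $\sum_i b_i\rho_i$, draws a feasible allocation whose outcome is exactly $\beta\rho$, and charges ad $i$
$$
\beta\Big(\max_{\rho'\in\mathcal R}\sum_{i'\ne i}b_{i'}\rho'_{i'}-\sum_{i'\ne i}b_{i'}\rho_{i'}\Big).
$$
This mechanism is truthful in expectation, and truthful bidders have nonnegative expected utility.

*Proof.* The expected utility of $i$ is $\beta(v_i\rho_i+\sum_{i'\ne i}b_{i'}\rho_{i'})$ minus a term that does not depend on $b_i$. Bidding $v_i$ makes the mechanism maximize this expression. The maximum is at least the subtracted term. ∎

The same proof applies when $b_i$ and $\rho_i$ are vectors indexed by slots, with $\rho_i$ giving the probability of each slot.

### 2.3 Explicit Lotteries

A lottery is *explicit* if it is given as a polynomially long list of outcomes with rational probabilities. We use two facts.

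**Fact 2.3.** A fractional matching in a bipartite graph with integer vertex capacities can be written, in polynomial time, as an explicit lottery over integral matchings.

**Fact 2.4** ([16]). Given explicit lotteries, one can construct in polynomial time an explicit joint lottery in which they are 3-wise independent.

For Fact 2.4, add the lotteries one at a time. After each product, pass to a basic nonnegative solution of the linear equations that prescribe all marginals on at most three coordinates.

## 3 The Ad Types Problem with Categories

**Theorem 3.1.** Fix $\epsilon\in(0,1)$, $c\ge1$ and $g\ge0$. The Ad Types Problem with $(c,g)$-categorical gap rules has a deterministic polynomial-time $(1-\epsilon)$-approximation. It also has a polynomial-time mechanism that is truthful in expectation and has expected welfare at least $(1-\epsilon)\mathrm{OPT}$.

We first define a family of linear programs whose constraints do not depend on the bids (Section 3.1). We show that one of them has value close to $\mathrm{OPT}$ (Section 3.2), and that every solution can be rounded with a small loss to each individual ad (Section 3.3). Prices then follow from Lemma 2.2 (Section 3.4).

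### 3.1 The Linear Programs

**Scales.** Let
$$
m=\lceil 11/\epsilon\rceil,\qquad h_0=\max\{16,\ m,\ c(g+1)\},\qquad h_{j+1}=5m^3h_j^{30}.
$$
A *guess* consists of an index $j\in\{0,\dots,m-1\}$ and a feasible allocation of at most $mh_j$ ads, which we call *pinned*. There is one linear program for each guess. Fix a guess and put
$$
A=h_j,\qquad \ell=mA,\qquad W=\ell A^{14},\qquad B=5mW^2=h_{j+1}.
$$
All of these are constants.

A category is *short* if its period is at most $A$, and *long* if its period exceeds $B$. The program has variables only for unpinned ads of short and long categories.

For $1\le s\le\lfloor n/W\rfloor$, *block* $s$ consists of the slots $(s-1)W+1,\dots,sW$. Each block is divided into $A^{14}$ *cells* of $\ell$ slots. All variables below are nonnegative.

**Patterns.** A *label* is a pair $(\phi,\gamma)$ of a format and a short category, or a *wildcard* $(\phi,*)$. A *pattern* puts labels on some of the first $\ell-A$ slots of a cell, subject to two conditions:

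- all labels obey the format gaps $F$;
- labels of the same category $\gamma$ are at least $p_\gamma$ apart.

Since $c(g+1)\le A$, there is a *generic* pattern containing one wildcard of each format.

The variable $y_{sP}$ counts the cells of block $s$ that use pattern $P$. We keep some cells in reserve by requiring
$$
\sum_P y_{sP}\le(1-1/m)A^{14}\qquad\text{for every }s. \tag{1}
$$
Let $Y_s(\phi,\gamma)$ and $Y_s(\phi,*)$ be the resulting numbers of labels in block $s$. They are linear functions of $y$.

**Short Categories.** For an ad $i$ of a short category, $x_{is}$ is the extent to which it goes to block $s$. Let $X_s(\phi,\gamma)$ be the sum of $x_{is}$ over the ads of format $\phi$ and category $\gamma$. We require, for all such $i$ and all $s,\phi,\gamma$,
$$
\sum_s x_{is}\le1,\qquad X_s(\phi,\gamma)\le Y_s(\phi,\gamma). \tag{2}
$$

**Long Categories.** Fix a long category $\gamma$ and let $q=\lceil p_\gamma/W\rceil+1$. Two slots whose block indices differ by at least $q$ are at least $p_\gamma$ apart. A block is *admissible* if all its slots come at least $p_\gamma$ after every pinned ad of $\gamma$.

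A *point* is a pair $(s,\phi)$ of an admissible block and a format. A *head* $H$ consists of:

- a set of points whose blocks are pairwise at least $q$ apart, with at most $m^4$ points of each format;
- an assignment of distinct unpinned ads of $\gamma$ to some of these points, respecting formats.

The unassigned points of $H$ are *spare*. Let $i$ be an unpinned ad of $\gamma$ that $H$ does not assign. An admissible block $s$ is *open* for $i$ if it is at least $q$ blocks from every point of $H$, and $H$ has at least $m^3$ spare points of $i$'s format before $s$.

There is a variable $\lambda_H$ for each head, and a variable $z^H_{is}$ whenever $s$ is open for $i$ under $H$. We require
$$
\sum_H\lambda_H=1,\qquad \sum_s z^H_{is}\le\lambda_H,\qquad \sum_i\sum_{s\in I}z^H_{is}\le\lambda_H, \tag{3}
$$
for all $H$, all $i$, and all sets $I$ of at most $q$ consecutive blocks. Define
$$
x_{is}=\sum_H\Big(\lambda_H\mathbf 1[H\text{ assigns }i\text{ to block }s]+z^H_{is}\Big),
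$$
$$
L_s(\phi,\gamma)=\sum_H\Big(\lambda_H\mathbf 1[(s,\phi)\in H]+\sum_{i\text{ of format }\phi}z^H_{is}\Big).
$$
The loads $L$ of the long categories must fit into the wildcards:
$$
\sum_{\gamma\text{ long}}L_s(\phi,\gamma)\le Y_s(\phi,*)\qquad\text{for all }s,\phi. \tag{4}
$$

**Objective.** A solution *promises* ad $i$ the discount $\rho_i=\sum_s x_{is}\alpha_{i,sW}$. A pinned ad is promised the discount of its slot, and an ad that is neither pinned nor has variables is promised $0$.

Let $\mathcal R$ be the set of vectors $\rho$ obtained from all guesses and all solutions of (1)–(4). Guesses, patterns and heads each involve a constant number of ads, labels and positions, so there are polynomially many of them. We can therefore maximize a linear function over $\mathcal R$ exactly in polynomial time.

### 3.2 The Value of the Programs

**Lemma 3.2.** Some $\rho\in\mathcal R$ satisfies $\sum_i v_i\rho_i\ge(1-7/m)\mathrm{OPT}$.

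*Proof.* We start from an optimal allocation and turn it into a solution of (1)–(4).

*Step 1: choosing the guess.* Choose $j$ uniformly at random. Delete every ad whose slot or whose period lies in $(h_j,h_{j+1}]$. An ad is deleted for at most two values of $j$.

Next, number the remaining ads of each long category in slot order. Choose a residue modulo $m$ uniformly, and delete the ads whose numbers have that residue. The survivors of a long category $\gamma$ form *runs* of at most $m-1$ consecutively numbered ads. Ads in different runs are at least $2p_\gamma$ apart, because a deleted ad lay between them.

Fix the two choices so that at most a $3/m$ fraction of the welfare is lost. Pin the surviving ads in slots $1,\dots,A$, together with all runs that contain one of them. This pins at most $mA$ ads. Every other survivor is in a slot beyond $B$. In a long category, only the first run can be pinned.

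*Step 2: moving ads up.* Let $D=4mW^2$, and choose $\sigma$ uniformly from $\{0,\dots,D-1\}$. The *base position* of an unpinned ad in slot $t$ is $t-W-\sigma$. Delete the ad if this position is among the last $A$ slots of its cell. This happens with probability $1/m$, since $\ell$ divides $D$.

Label each remaining base position with the format and category of its ad, using a wildcard if the category is long. All base positions come from one translation of a feasible allocation, so every cell receives a pattern.

Send each ad of a short category to the block of its base position. Send the $r$th ad of a run to the block that lies $2(m-r)$ blocks before the block of its base position.

For an ad originally in slot $t$, every slot of its new block lies between $t-D-2mW\ge t-B$ and $t$. Three things follow:

- The block exists, since $t>B$.
- The discount at the end of the block is at least $\alpha_{it}$.
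- For a long category the block is admissible, since $B<p_\gamma$ and $t$ is at least $2p_\gamma$ after the pinned run, if there is one.

The blocks used by a long category are also at least $q$ apart. Within a run they differ by at least $\lfloor p_\gamma/W\rfloor+2\ge q$. Between runs they differ by at least $\lfloor2p_\gamma/W\rfloor-2m$, which is at least $q$ because $p_\gamma>5mW^2$.

*Step 3: forming heads.* In each long category, take the first $m^4$ remaining unpinned ads of each format, or all of them if there are fewer. Their blocks and formats are the points of the head $H$. Choose another uniform residue modulo $m$, and delete those of these ads whose rank within their format has this residue. Their points become spare. An ad is deleted in this step with probability at most $1/m$.

If a format has further ads, then $m^3$ spare points of that format precede them. So the block $s$ of each further ad $i$ is open for it. Set $\lambda_H=1$, and set $z^H_{is}=1$ for these pairs.

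For each outcome of Steps 2 and 3 we now have an integral solution of (2) and (3) that uses at most $A^{14}$ cells per block. Take the average of these solutions.

*Step 4: repairing (1) and (4).* We claim that the average violates each constraint (4) by at most $1$.

Fix a block $s$, and consider an unpinned ad of a long category that survived Step 1. Let $t$ be its original slot and $r$ its position in its run. Provided that it is not deleted in Step 2, it supplies a wildcard to block $s$ when $\sigma$ lies in
$$
J=[t-W-sW,\ t-sW),
$$
and it adds to the load of block $s$ when $\sigma$ lies in $J-2(m-r)W$.

Deletion in Step 2 depends only on $\sigma\bmod\ell$, and both intervals have length $W$, a multiple of $\ell$. So the two expected contributions are equal if both intervals lie inside $[0,D)$, or if both lie outside it.

Otherwise the interval $[t-sW-2mW,\ t-sW)$, which contains them both, contains $0$ or $D$. This happens for at most $4mW$ values of $t$, and hence for at most $4mW$ ads. Each of them adds at most $W/D$ to the expected load. The excess is therefore at most $4mW^2/D=1$, as claimed.

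Now multiply the averaged solution by $1-2/m$, and put the missing weight in (3) on empty heads. Add one generic cell to every block. This repairs (4). It also gives (1), because $A^{14}\ge m$.

The four steps lose fractions of at most $3/m$, $1/m$, $1/m$ and $2/m$ of the welfare. ∎

### 3.3 Rounding

We round in two stages. First, each category draws *requests*, in which each of its ads asks for at most one block. Then each block places the ads that requested it.

Long categories need the most care in the first stage. The rounding must keep the spacing, respect the expected loads, use each ad at most once, and serve each ad early enough. We choose the points and the order of the ads independently, and the spare points absorb the difference between the two.

**Lemma 3.3.** Given a solution of (1)–(4) and a long category $\gamma$, we can compute in polynomial time an explicit lottery over requests with the following properties.

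1. The requested blocks are admissible and pairwise at least $q$ apart.
2. The expected number of requests of format $\phi$ for block $s$ is at most $L_s(\phi,\gamma)$.
3. Every unpinned ad $i$ of $\gamma$ satisfies $\sum_s\Pr[i\text{ requests }s]\,\alpha_{i,sW}\ge(1-1/m)^3\rho_i$.

*Proof.* Draw a head $H$ with probability $\lambda_H$. The ads assigned by $H$ request their blocks. For the other ads, put $z=z^H/\lambda_H$.

*Choosing points.* Lay out the masses $z_{is}$ as consecutive half-open intervals on the real line, starting at $0$ and in order of $s$. By (3), positions at distance at least $1$ belong to blocks at least $q$ apart.

Choose a uniform residue modulo $m$, and erase each unit interval $[a,a+1)$ whose integer endpoint $a$ has that residue. Let $z'_{is}$ be the mass that remains, so that $\mathbb E[z'_{is}]=(1-1/m)z_{is}$. Condition on $H$ and on this residue from now on.

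The erased intervals cut the layout into *stretches* of length less than $m$. For each stretch draw $U$ uniformly from $[0,1)$, and mark its positions with fractional part $U$. A mark in the interval of $z_{is}$ creates a point with block $s$ and the format of $i$. Each stretch has polynomially many distinct outcomes, so Fact 2.4 lets us make the stretches pairwise independent within an explicit lottery.

Any two marks are at distance at least $1$, and all marks lie in open blocks. So the marked points and the points of $H$ are pairwise at least $q$ blocks apart. The expected number of marks that create $(s,\phi)$ is the total $z'$-mass of format $\phi$ in block $s$.

*Choosing ads.* For each format $\phi$, lay out the masses $(1-1/m)z'_{is}$ of that format in order of $s$. Cut them into unit *buckets* numbered $1,2,\dots$, where the last bucket may be partial. This is a fractional matching between ads and buckets. Draw an integral matching by Fact 2.3, independently of the marks.

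The ad matched to bucket $r$ of format $\phi$ requests the block of the $r$th earliest point of format $\phi$ among the spare and marked points, if that point exists. No point is used twice, so properties 1 and 2 hold.

*Timing.* Let $s_r$ be the first block with positive mass in bucket $r$. Let $\mu$ be the $z'$-mass of format $\phi$ in blocks up to and including $s_r$. Then $(1-1/m)\mu>r-1$.

Let $Z$ count the marks of format $\phi$ in these blocks. It is a sum of pairwise independent variables in $[0,m]$, so it has mean $\mu$ and variance at most $m\mu$.

At least $m^3$ spare points of format $\phi$ precede $s_r$. If the $r$th point is missing or comes after $s_r$, then $Z+m^3\le r-1$, and hence $\mu-Z>\mu/m+m^3$. By Chebyshev's inequality this has probability at most
$$
\frac{m\mu}{(\mu/m+m^3)^2}\le\frac{m\mu}{4\mu m^2}\le\frac1m .
$$

An ad is matched to bucket $r$ with probability equal to its mass in that bucket, and all of this mass lies in blocks $s\ge s_r$. Since discounts are non-increasing, the erasure, the scaling and the timing each cost the ad a factor of at most $1-1/m$. This proves property 3.

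The whole lottery is a composition of a constant number of explicit lotteries, so it is explicit. ∎

**Lemma 3.4.** Given a solution of (1)–(4) with promises $\rho$, we can compute in polynomial time an explicit lottery over feasible allocations in which every ad $i$ has expected discount at least $(1-4/m)\rho_i$.

*Proof.* For each long category use Lemma 3.3. For each short category $\gamma$, apply Fact 2.3 to the bipartite graph between its ads and the pairs $(s,\phi)$. This gives a lottery in which ad $i$ requests block $s$ with probability $x_{is}$, and block $s$ never gets more than $\lceil X_s(\phi,\gamma)\rceil$ requests of format $\phi$ from $\gamma$.

Combine the lotteries of all categories 3-wise independently, using Fact 2.4. Pinned ads always receive their slots. It remains to fill each block $s$.

*Heavy and light categories.* Call a short category *heavy* in block $s$ if $\sum_\phi X_s(\phi,\gamma)\ge A^5$, and *light* otherwise. The block has $W\le A^{16}$ slots, so by (1) and (2) at most $A^{11}$ categories are heavy.

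The *pool* consists of the wildcards and the labels of light categories. Let
$$
\mu_\phi=Y_s(\phi,*)+\sum_{\gamma\text{ light}}Y_s(\phi,\gamma)\le A^{16}.
$$
Requests from light and long categories are called *pooled*. By (2), (4) and Lemma 3.3, the expected number of pooled requests of format $\phi$ is at most $\mu_\phi$.

*Laying out the cells.* Replace $(y_{sP})_P$ by a basic nonnegative solution with the same sum, the same values $\mu_\phi$, and the same values $Y_s(\phi,\gamma)$ for heavy $\gamma$. There are at most $1+c+cA^{11}\le2A^{12}$ equations, so at most that many entries are nonzero. Round all entries up, and add $A^{12}$ generic cells.

We leave empty every cell that has a slot within distance $A$ of a pinned ad. There are at most $2mA\le A^{12}$ such cells. Since $4A^{12}\le A^{14}/m$, constraint (1) leaves room for the chosen patterns in the other cells. Place them there in any order.

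Each heavy category now has at least $\lceil X_s(\phi,\gamma)\rceil$ labels of its own for each format. The pool has at least $\mu_\phi+A^{12}$ positions of format $\phi$.

*Overflow.* The block *overflows* if, for some $\phi$, it gets more than $\mu_\phi+A^{12}/2$ pooled requests of format $\phi$. In that case we reject all its requests.

Each category makes at most $A^5\le A^{12}/4$ pooled requests of a given format for this block. Condition on the outcome of any one category. The others remain pairwise independent, so their total for format $\phi$ has mean at most $\mu_\phi$ and variance at most $A^5\mu_\phi\le A^{21}$. By Chebyshev's inequality and a union bound over formats, the conditional probability of overflow is at most
$$
c\cdot\frac{A^{21}}{(A^{12}/4)^2}\le\frac{16}{A^2}\le\frac1m .
$$

*Placing the ads.* Suppose that the block does not overflow. Put the ads of heavy categories on their own labels.

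Place the pooled requests one at a time. Each takes a free pool position of its format that is more than $A$ slots from every ad of its category already placed in the block. Such a position exists. At least $A^{12}/2$ pool positions of the right format are free. The category makes at most $A^5+c\le2A^5$ requests for the block, and together they exclude at most $4A^6$ free positions.

*Feasibility.* Ads in different cells are more than $A$ apart, and so are a pinned ad and an unpinned ad. This exceeds every format gap and every short period. Within a cell, the pattern enforces the format gaps and the periods of heavy categories, while the placement rule enforces the periods of light categories. Long periods hold by property 1 of Lemma 3.3. The pinned ads are feasible among themselves.

Finally, conditioned on the outcome of its own category, an ad that requests block $s$ is placed there with probability at least $1-1/m$. It then receives discount at least $\alpha_{i,sW}$. Its expected discount is therefore at least $(1-1/m)^4\rho_i\ge(1-4/m)\rho_i$. ∎

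### 3.4 Computing the Allocation and Prices

*Proof of Theorem 3.1.* Put $\beta=1-4/m$. Maximize $\sum_i b_i\rho_i$ over $\mathcal R$, and apply Lemma 3.4 to an optimal solution. When $b=v$, Lemma 3.2 gives
$$
\beta\sum_i v_i\rho_i\ge(1-11/m)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}.
$$
The deterministic algorithm returns the best allocation in the explicit lottery.

For the mechanism, compute from the lottery the exact expected discount $\hat\rho_i\ge\beta\rho_i$ of each ad. Draw an allocation, and keep each ad $i$ with probability $\beta\rho_i/\hat\rho_i$, taking this to be $0$ if $\hat\rho_i=0$. The outcome is exactly $\beta\rho$.

The set $\mathcal R$ depends only on public data, so Lemma 2.2 applies. The prices require $N$ further maximizations over $\mathcal R$. ∎

### 3.5 Limits

**Theorem 3.5.** The following hold already for $c=1$ and $g=0$.

1. With diagonal $G$, unit values and no discounts, the problem is strongly NP-hard. It has no fully polynomial approximation scheme unless P = NP.
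2. If discount curves need not be monotone, the problem is APX-hard, even with a single category of period $2$.
3. If each type may belong to two categories, the problem is APX-hard, even with unit values and no discounts.

*Proof.* (1) Yu, Hoogeveen and Lenstra [22] show that the following flow shop problem is strongly NP-hard. Given $C$ and delays $l_1,\dots,l_J$, find distinct $a_1,\dots,a_J$ and distinct $a'_1,\dots,a'_J$ in $\{1,\dots,C\}$ with $a'_j-a_j>l_j$ for all $j$.

Create $C+J$ slots. For each $j$ create a type with two ads and $G_{jj}=l_j+J$. In a flow shop solution we may assume that all $a_j\le J$, and then the slots $a_j$ and $a'_j+J$ accommodate all the ads. Conversely, if all ads are placed and type $j$ uses slots $t<t'$, take $a_j=t$ and $a'_j=t'-J$. The welfare is an integer at most $2J$, so a fully polynomial scheme would find the optimum.

(2) Maximum satisfiability is APX-hard when each variable occurs at most three times [2]. Create one slot for each occurrence. Arrange the slots, with unused slots in between where needed, so that two occurrences are adjacent exactly when they are opposite literals of one variable. With at most three occurrences per variable this is possible.

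Each clause is an ad of its own type, worth $1$ in the slots of its occurrences and $0$ elsewhere. Period $2$ forbids exactly the inconsistent choices. So $\mathrm{OPT}$ is the maximum number of satisfiable clauses.

(3) Finding a largest union of two matchings in a multigraph is APX-hard [9]. Make each of the $N$ edges an ad whose categories are its endpoints. Use period $2N$ and $3N$ slots. In a feasible allocation, the ads in the first $2N$ slots form a matching, and so do the remaining ads. Conversely, two disjoint matchings can be placed at the two ends of the feed. ∎

## 4 The Ad Types Problem with Bounded Gaps

We now allow an arbitrary matrix $G$ with entries at most a constant $g$. In the language of Definition 2.1, the number of formats is unbounded and all periods are $1$.

### 4.1 Hardness

**Theorem 4.1.** For every $\epsilon>0$ there is a constant $g$ such that it is NP-hard to approximate the Ad Types Problem with ratio $1-1/e+\epsilon$. This holds even when $G$ is symmetric with entries in $\{0,g\}$, each type has one ad, and all values and discounts equal $1$.

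We use Feige's hardness result for maximum coverage [8, Theorem 5.3], in the form that its construction provides. For every $\eta>0$ there are constants $d$ and $f\ge2$ with the following property. Given a universe of $\kappa d$ elements and a family of $d$-element sets, with each element in at most $f$ sets, it is NP-hard to distinguish between two cases:

- **Yes:** some $\kappa$ sets partition the universe.
- **No:** any $\kappa$ sets cover at most $(1-1/e+\eta)\kappa d$ elements.

Gap rules can only express pairwise conflicts, and pairwise compatible elements need not lie in a common set. We overcome this by blowing up the instance until its sets are nearly disjoint.

*Proof of Theorem 4.1.* Take $\eta=\epsilon/4$, and let
$$
K=\lceil16/\epsilon\rceil,\qquad I=2f^2K(K+1),\qquad D=IK^2 .
$$
We may assume that $\kappa\ge64/\epsilon^2$, since otherwise the coverage instance can be solved by enumeration.

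*Construction.* The ads are the pairs $(u,x)$, where $u$ is an element and $x\in\{1,\dots,D\}^f$. For each $u$, give the sets that contain $u$ distinct coordinates of $x$.

For a set $S$ and an index $a\in\{1,\dots,D\}$, the *clone* $(S,a)$ consists of the ads $(u,x)$ such that $u\in S$ and the coordinate of $S$ in $x$ equals $a$. Every clone has $\tau=dD^{f-1}$ ads, and there are $N=\kappa D\tau$ ads in total.

Group the $D$ clones of each set into $I$ *lines* of $K^2$ consecutive clones. Every ad lies on at most $f$ lines. Lines of the same set are disjoint, and any two distinct lines share at most
$$
\Delta=dK^4D^{f-2}=\tau K^2/I
$$
ads.

Two ads are *compatible* if some line contains both, in clones whose indices differ by at most $K$. Let $g=K\tau$, which is a constant. Compatible ads have gap $0$, and all other pairs have gap $g$. There are $n=\kappa I(K+1)g$ slots.

*Yes instances.* The $\kappa I$ lines of the partitioning sets partition the ads. List each of these lines clone by clone, and follow it with $g$ empty slots. This uses $\kappa I(K^2\tau+g)=n$ slots. Ads at distance at most $g$ are compatible, so $\mathrm{OPT}=N$.

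*No instances.* Take a feasible allocation, and cut the feed into $\kappa I(K+1)$ windows of $g$ slots. The set $Q$ of ads in one window is pairwise compatible. We claim that $K+1$ clones cover all but at most $2f^2\Delta$ ads of $Q$.

This is trivial if $|Q|\le f^2\Delta+1$. Otherwise, the at most $f$ lines through any one ad of $Q$ cover $Q$. So some line $\Lambda$ contains more than $f\Delta$ ads of $Q$. An ad outside $\Lambda$ shares a line with at most $f\Delta$ ads of $\Lambda$, and therefore $Q\subseteq\Lambda$.

Consider an ad of $Q$ whose clone in $\Lambda$ has the smallest index. All but at most $f\Delta$ ads of $Q$ share no other line with it. These ads lie in its clone or in the next $K$ clones of $\Lambda$, which proves the claim.

Summing over the windows, at most $\kappa D(1+1/K)^2$ clones cover all allocated ads, with at most
$$
\kappa I(K+1)\cdot2f^2\Delta=N/K
$$
exceptions.

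Let $y_S$ be the fraction of the clones of $S$ that are used in this cover. Then $\sum_S y_S\le\kappa(1+3/K)\le4\kappa$. Among the ads $(u,x)$ with a given $u$, the covered fraction is $1-\prod_{S\ni u}(1-y_S)$. This is the probability that $u$ is covered by a random family $\mathcal S$ that includes each $S$ independently with probability $y_S$.

The family $\mathcal S$ covers at most $(1-1/e+\eta)\kappa d+d\max\{0,|\mathcal S|-\kappa\}$ elements. The variance of $|\mathcal S|$ is at most $4\kappa$, so
$$
\mathbb E\big[\max\{0,|\mathcal S|-\kappa\}\big]\le3\kappa/K+2\sqrt\kappa .
$$
Altogether,
$$
\frac{\mathrm{OPT}}N\le1-\frac1e+\eta+\frac4K+\frac2{\sqrt\kappa}<1-\frac1e+\epsilon .
$$
An algorithm with ratio $1-1/e+\epsilon$ would therefore distinguish the two cases. ∎

### 4.2 A Matching Truthful Mechanism

**Theorem 4.2.** Let all entries of $G$ be at most $g\ge1$, and let $\epsilon\in(0,1)$. There is a truthful-in-expectation mechanism with expected welfare at least $(1-1/e-\epsilon)\mathrm{OPT}$, whose running time is $N^{O(g/\epsilon)}$ times a polynomial in the input size. This holds even if each ad has an arbitrary private nonnegative value for every slot.

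We use the fair contention resolution rule of Feige and Vondrák [10]. Suppose that players request one item independently, with probabilities $\pi_w$ that are not all zero. The rule chooses a winner in polynomial time, based only on these probabilities and on the set of requesters. Conditioned on requesting, each player wins with probability exactly
$$
\frac{1-\prod_w(1-\pi_w)}{\sum_w\pi_w}.
$$

*Proof of Theorem 4.2.* Let $m=\lceil1/\epsilon\rceil$. For a residue $o$ modulo $m$, leave empty every slot $t$ with $\lceil t/g\rceil\equiv o$. The other slots form windows of length less than $mg$, and no gap rule acts between different windows. For some $o$, an optimal allocation keeps a $1-1/m$ fraction of its value.

For each $o$, consider the linear program that chooses a distribution over feasible allocations for each window. Let $\rho_{it}$ be the resulting probability that ad $i$ is in slot $t$, and require $\sum_t\rho_{it}\le1$ for every $i$. The program has $N^{O(mg)}n$ variables. Let $\mathcal R$ be the set of all $\rho$ obtained from any $o$, and maximize the reported welfare over $\mathcal R$.

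Sample the windows independently. Treat each ad $i$ as an item, requested by the windows whose samples contain it. There are at most $n$ windows, and their request probabilities sum to at most $1$. So the conditional winning probability is at least
$$
\beta=1-(1-1/n)^n\ge1-1/e .
$$
It is known exactly, so we can lower it to $\beta$ by discarding the winning copy with the appropriate probability. Remove all losing copies.

The resulting allocation is feasible, and it puts ad $i$ in slot $t$ with probability exactly $\beta\rho_{it}$. The vector form of Lemma 2.2 supplies truthful prices. The expected welfare is at least $\beta(1-1/m)\mathrm{OPT}\ge(1-1/e-\epsilon)\mathrm{OPT}$. ∎

The exponent must depend on $g$ unless FPT = W[1]. Use the independent set reduction of [5] with $g+1$ slots and gap $g$ on every edge. The optimum is then the smaller of $g+1$ and the independence number. Approximating this within any constant factor is W[1]-hard with parameter $g$, by Lin's theorem for cliques [18].
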